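# Finite-dimensional filters for partial information games of backward doubly stochastic differential equations: a dimension-free lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Hui and Xiao computed the equilibrium point of a linear-quadratic doubly stochastic game from a finite-dimensional forward-backward filtering equation. In their example the players observe only the forward Brownian motion, and the backward noise is additive. We determine how far this method extends, under the same information, for well-posed scalar linear-quadratic games of backward doubly stochastic differential equations with constant coefficients. We admit every stable Lipschitz filter that receives the terminal value through its terminal condition, and we measure the error uniformly over terminal values of $L^2$-norm at most one.

There are three results. First, if the coefficient of the backward noise depends on $Z$, the error of all filters is bounded below by a positive constant, whatever their dimension, unless the weights satisfy three explicit identities. Second, in every remaining case the error can be made arbitrarily small, though not always zero. Third, we compute the optimal error in an example. For every horizon it is exactly half the error of using no control at all.

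## 1 Introduction

In a stochastic differential game with partial information, the maximum principle describes an equilibrium point through conditional expectations of adjoint processes. This description becomes explicit when the conditional expectations solve a closed finite system of equations. We ask when such a system exists, at least approximately, for games of backward doubly stochastic differential equations (BDSDEs). We start from the linear-quadratic (LQ) game with which Hui and Xiao [7] motivate their theory.

Let $W$ and $B$ be independent one-dimensional Brownian motions on $[0,T]$. Let $\mathcal F^W_t$ be generated by $W$ up to time $t$, and $\mathcal F^B_{t,s}$ by the increments of $B$ on $[t,s]$, both completed. Put $\mathcal F_t=\mathcal F^W_t\vee\mathcal F^B_{t,T}$. As in [7, Section 4], the players' information is
$$\mathcal E_t=\mathcal F^W_t .$$
A control $v=(v_1,v_2)$ is admissible if it is $\mathcal E_t$-progressive and square integrable. For $\xi\in L^2(\mathcal E_T)$ and $b,\sigma\in\mathbb R^2$, the state solves
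$$\left\{\begin{aligned}-dY&=[A_1Y+B_1Z+b\cdot v]\,dt+[A_2Y+B_2Z+\sigma\cdot v]\,\hat dB-Z\,dW,\\ Y(T)&=\xi,\end{aligned}\right.\tag{1}$$
where $\hat dB$ denotes the backward Itô integral. Player $i$ maximizes
$$J_i(v)=-\frac12\,\mathbb E\Big[g_iY(0)^2+\int_0^T\big(q_iY^2+n_iZ^2+v_i^2\big)dt\Big].\tag{2}$$
This is Problem (LQNZB) of [7]. We have rescaled the controls and dropped the weight on the rival's control, which does not affect best responses. Player $i$ is called *active* if $(b_i,\sigma_i)\ne(0,0)$.

The example solved in [7] also has a forward component, but the backward noise in its $Y$-equation is additive. Conditioning its Hamiltonian system on $\mathcal E_t$ gives a forward-backward stochastic differential equation (FBSDE) driven by $W$ alone, in which $\xi$ appears only in the terminal condition.

One might hope to treat (1) in the same way, perhaps with a larger or nonlinear system and a small error. We show that, for a well-posed game, stable filters can approximate the equilibrium uniformly over $\mathbb E\xi^2\le1$ **if and only if** either $B_2=0$ or every active player satisfies
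$$n_i=(1-B_2^2)g_i,\qquad q_i=-(2A_1+A_2^2)g_i,\qquad (B_1+A_2B_2)g_i=0.\tag{3}$$

The obstruction can be described briefly. Let $\eta=\pm1$ be known at time $r$, and let $\zeta$ be a Wiener integral over later times. For a suitable $\zeta$, a given filter responds to $\eta\zeta$ almost as $\eta$ times its response to $\zeta$. When $B_2\ne0$, the equilibrium response also depends on how $\eta$ is distributed among the Wiener chaoses.

BDSDEs are due to Pardoux and Peng [9]. Han, Peng and Wu [4] proved a maximum principle for them, and Zhang and Shi [14] treated forward-backward doubly stochastic control and an LQ game. Shi and Zhu [10] considered partially observed systems, and Song and Wang [11] mean-field systems. Forward-backward filtering equations were used for backward systems by Huang, Wang and Xiong [6], Wang and Yu [13], and Wang, Wang and Yan [12]. These papers give optimality conditions and solve particular models. The closest work to ours is [7].

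On the negative side, Hazewinkel, Marcus and Sussmann [5] proved that the cubic sensor has no exact finite-dimensional recursive filter. Guan, Shames and Summers [3] showed that the filter dimension grows along best response iterations in LQ games with asymmetric information. We borrow two ideas from other subjects. One is concentration of measure on the sphere, due to Lévy and Milman (see [8]). The other is the comparison of Lipschitz approximation schemes with metric entropy, as in Cohen, DeVore, Petrova and Wojtaszczyk [2].

To our knowledge, no lower bound on filters was known for doubly stochastic games. The one proved here concerns a linear model with common information, and it excludes approximate filters as well as exact ones. Section 2 defines filters and states the problem. Section 3 proves the lower bound and its converse. Section 4 works out two examples, and Section 5 discusses the scope of the results.

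## 2 Formulation of the problem

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, both of random variables and of processes. Put $\mathcal H_t=L^2(\mathcal E_t)$ and $\Pi_t=\mathbb E[\,\cdot\,|\mathcal E_t]$. A *sign* is a random variable with values $\pm1$.

**Assumption (H1):** The coefficients are constants, $|B_2|<1$, and $g_i,q_i,n_i\ge0$.

Set
$$\mu=2A_1+A_2^2,\qquad \nu=B_1+A_2B_2,\qquad \kappa_i=\frac{n_i}{1-B_2^2}.$$

We use the following consequences of the existence theorem and the Itô formula of [9]. Consider (1) on $[r,t]$ with terminal value $X\in L^2(\mathcal F_t)$. Replace $b\cdot v$ and $\sigma\cdot v$ by square integrable processes $f,\bar f$ that are $\mathcal F_s$-measurable at each time $s$. There is a unique solution, and
$$\sup_s\|Y(s)\|+\|Z\|\le C\big(\|X\|+\sqrt{t-r}\,\|f\|+\|\bar f\|\big).\tag{4}$$
We call the solution *free* if $f=\bar f=0$. In that case
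$$\|Y(t)\|^2=\|Y(r)\|^2+\mathbb E\int_r^t\big[(1-B_2^2)Z^2-\mu Y^2-2\nu YZ\big]ds.\tag{5}$$
By uniqueness, multiplying $X,f,\bar f$ by an $\mathcal F^W_r\vee\mathcal F^B_{t,T}$-measurable factor multiplies the solution by that factor, provided the new data are square integrable. We call this the *factor rule*.

Let $G_i(\xi,v)$ be the gradient of $-J_i$ with respect to $v_i$. Thus
$$\langle G_i(\xi,v),f\rangle=\mathbb E\Big[g_iY(0)Y'(0)+\int_0^T(q_iYY'+n_iZZ'+v_if)\,dt\Big],\tag{6}$$
where $(Y',Z')$ is the state when the terminal value is zero, player $i$ uses $f$, and the other player uses zero. Since $J_i$ is concave in $v_i$, the equilibrium points are the zeros of $G=(G_1,G_2)$. Write $G(\xi,v)=\mathcal Nv+G(\xi,0)$.

**Assumption (H2):** The game is *well posed*, that is, $\mathcal N$ has a bounded inverse.

Under (H2), each $\xi$ has a unique equilibrium point $U\xi$, and $U$ is a bounded linear operator.

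**Remark 2.1** (H2) holds if $b$ and $\sigma$ are multiples of one vector $l$. Indeed, in that case $(\mathcal Nv)_i=v_i+l_iP_i(l\cdot v)$ with bounded operators $P_i\ge0$, and $1+\sum_i l_i^2P_i$ is invertible. It also holds for arbitrary coefficients when $T$ is small, since by (4) the operator $\mathcal N$ is then within $O(\sqrt T)$ of the one with $b=0$.

**Definition 2.1** A *filter of dimension $N$* is a system
$$\left\{\begin{aligned}&d\Theta=F(t,\Theta,Q)\,dt+\Sigma(t,\Theta,Q)\,dW,\\&\Phi_0(\Theta(0))=0,\qquad\Phi_T(\Theta(T),\xi)=0,\end{aligned}\right.\qquad\text{with output }H(t,\Theta,Q)\in\mathbb R^2,\tag{7}$$
that has properties (F1) and (F2) below. Here a *pair* $(\Theta,Q)$ consists of an $\mathbb R^N$-valued Itô process, $d\Theta=\Theta_1dt+\Theta_2dW$, and an auxiliary Euclidean-valued process $Q$. The processes $\Theta,\Theta_1,\Theta_2,Q$ are $\mathcal E_t$-progressive and square integrable.

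(F1) The maps $F,\Sigma,H$ are $\mathcal E_t$-progressive, $\Phi_T$ is $\mathcal E_T$-measurable, and $\Phi_0$ is deterministic. They are chosen independently of $\xi$, are square integrable at the origin, and are $L$-Lipschitz in $(\Theta,Q,\xi)$ for some finite $L$.

(F2) For every $\xi\in\mathcal H_T$, system (7) has a solution $(\Theta^\xi,Q^\xi)$, and every pair satisfies
$$\sup_t\|\Theta(t)-\Theta^\xi(t)\|+\|Q-Q^\xi\|\le L\,R_\xi(\Theta,Q).$$
The *residual* $R_\xi$ is defined by
$$R_\xi(\Theta,Q)^2=|\Phi_0(\Theta(0))|^2+\|\Theta_1-F(\cdot,\Theta,Q)\|^2+\|\Theta_2-\Sigma(\cdot,\Theta,Q)\|^2+\|\Phi_T(\Theta(T),\xi)\|^2 .$$

We denote the output of the solution by $\hat u^\xi$.

The form (7) covers fully coupled FBSDEs, with initial or terminal coupling. Property (F2) is the usual stability estimate (compare [1]). For a linear system that is uniquely solvable for all inhomogeneous terms, it follows from the open mapping theorem. No bound is imposed on $N$ or $L$.

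*Problem (FA):* Decide whether the optimal filtering error
$$\gamma=\inf_{\text{filters}}\ \sup_{\|\xi\|\le1}\|\hat u^\xi-U\xi\|$$
is zero.

## 3 Approximation of equilibrium points by filters

### 3.1 A filtering equation with operator coefficients

For $X\in\mathcal H_t$, let $(Y,Z)$ be the free solution on $[0,t]$ with $Y(t)=X$. Define a self-adjoint operator $K_i(t)\ge0$ on $\mathcal H_t$ by
$$\langle K_i(t)X,X\rangle=\mathbb E\Big[g_iY(0)^2+\int_0^t(q_iY^2+n_iZ^2)\,ds\Big].$$
By (4), these operators are uniformly bounded. By the factor rule, the same cost for a terminal value in $L^2(\mathcal F_t)=\mathcal H_t\otimes L^2(\mathcal F^B_{t,T})$ is given by $K_i(t)\otimes I$, which we also denote by $K_i(t)$. Put
$$M_i(t)=K_i(t)\Big(1+\sum_j\sigma_j^2K_j(t)\Big)^{-1},$$
and consider
$$\left\{\begin{aligned}
-d\tilde Y&=[A_1\tilde Y+B_1\tilde Z+b\cdot u]\,dt-\tilde Z\,dW,&&\tilde Y(T)=\xi,\\
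dp_i&=[A_1p_i+q_i\tilde Y+A_2k_i]\,dt+[B_1p_i+n_i\tilde Z+B_2k_i]\,dW,&&p_i(0)=g_i\tilde Y(0),
\end{aligned}\right.\tag{8}$$
where
$$u_i=-b_ip_i-\sigma_ik_i,\qquad k_i(t)=M_i(t)\rho(t),\qquad \rho=A_2\tilde Y+B_2\tilde Z-\sum_j\sigma_jb_jp_j.\tag{9}$$
We regard $((\tilde Y,p_1,p_2),\tilde Z)$ as a pair, and give pairs the norm $|\Theta(0)|+\|\Theta_1\|+\|\Theta_2\|+\|Q\|$.

**Theorem 3.1 (Operator filtering equation)** *Let (H1) and (H2) hold. Then (8)–(9) has a unique solution, and $u=U\xi$. The system remains uniquely solvable if arbitrary square integrable terms are added to its drifts, diffusions and boundary conditions. The solution is a bounded linear function of $\xi$ and these terms.*

*Proof:* Fix an admissible $v$. Let $(\tilde Y,\tilde Z)$ solve the first line of (8) with $v$ in place of $u$, and put $h=A_2\tilde Y+B_2\tilde Z+\sigma\cdot v$. Then $(Y-\tilde Y,Z-\tilde Z)$ solves the BDSDE with data $X=0$, $f=0$, $\bar f=h$.

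Let $(Y^s,Z^s)$ be the free solution on $[0,s]$ with terminal value $h(s)$. Its value at time $t$ is $\mathcal F^W_t\vee\mathcal F^B_{t,s}$-measurable. We claim that
$$Y(t)-\tilde Y(t)=\int_t^TY^s(t)\,dB(s),\qquad Z(t)-\tilde Z(t)=\int_t^TZ^s(t)\,dB(s),$$
with forward Itô integrals in $s$. To see this, integrate the equation for $Y^s(t)$ against $dB(s)$, exchange the order of integration, and use uniqueness. The exchange is valid because both iterated integrals are continuous in the $L^2$ norm of the integrand and agree on step integrands.

These integrals have conditional mean zero given $W$. The Itô isometry therefore gives
$$-2J_i=\mathbb E\Big[g_i\tilde Y(0)^2+\int_0^T(q_i\tilde Y^2+n_i\tilde Z^2+v_i^2)\,dt\Big]+\int_0^T\langle K_i(s)h(s),h(s)\rangle\,ds .$$
Define $p_i$ by (8) with $k_i=K_ih$. Differentiate the last formula in $v_i$, and apply Itô's formula to the product of $p_i$ with the variation of $\tilde Y$. This gives
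$$G_i(\xi,v)=v_i+b_ip_i+\sigma_ik_i.\tag{10}$$
For given $(\tilde Y,\tilde Z,p)$, the equations $v_i+b_ip_i+\sigma_ik_i=0$ and $k_i=K_ih$ force $(1+\sum_j\sigma_j^2K_j)h=\rho$. They are thus equivalent to (9) with $u=v$. This proves the first assertion.

With additional terms, solve in the same order: first for $(\tilde Y,\tilde Z)$ given $v$, then for $p$. The right side of (10) becomes $\mathcal Nv$ plus a bounded linear function of $\xi$ and the added terms. Now (H2) gives the remaining assertions. $\Box$

System (8)–(9) need not be a filter, because $M_i(t)$ acts on the whole random variable $\rho(t)$ and not on its realized value. The relevant object is
$$\Delta_i(t)=K_i(t)-\kappa_i .$$

**Lemma 3.1** *Let (H1) hold.*

*(i) If player $i$ satisfies (3), then $\Delta_i(t)=0$ for all $t$.*

*(ii) For each $r\in(0,T]$ there are signs $\eta_k\in\mathcal H_r$ such that $\langle\Delta_i(r)\eta_kX,\eta_kX'\rangle\to0$ for all $X,X'\in L^2(\mathcal F_r)$.*

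*(iii) If the supremum of $\|\Delta_i(r)\eta\|$ over signs $\eta\in\mathcal H_r$ tends to zero as $r\uparrow T$, then player $i$ satisfies (3).*

*Proof:* By (5), the free solution with $Y(r)=X$ satisfies
$$\langle\Delta_i(r)X,X\rangle=\mathbb E\Big[(g_i-\kappa_i)Y(0)^2+\int_0^r\big((q_i+\mu\kappa_i)Y^2+2\nu\kappa_iYZ\big)ds\Big].\tag{11}$$
The three coefficients vanish exactly when (3) holds. This proves (i).

(ii) First consider the free solution on an interval $[s,s+\ell]$ whose terminal value is the sign of $W(s+\ell)-W(s)$. Then $Y(s)$ depends only on the increments of $B$ over this interval. Conditioning the integrated equation on $B$ removes the terminal value and the $dW$ integral. Hence, by (4) and (5),
$$\|Y(s)\|\le|B_2|\,\|Z\|+C\sqrt\ell,\qquad 1=\|Y(s)\|^2+(1-B_2^2)\|Z\|^2+O(\sqrt\ell).$$
Multiplying the second relation by $B_2^2$ and using the first, we get $\|Y(s)\|^2\le B_2^2+C\sqrt\ell$.

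Now divide $[r-1/k,r]$ into $k$ equal intervals, and let $\eta_k$ be the product of the signs of the $k$ increments of $W$. Let $X\in\mathcal H_t$ with $t<r$, and let $k$ be large. Apply the factor rule on each interval to the free solution with terminal value $\eta_kX$. Then $Y(r-1/k)$ is $X$ times $k$ independent variables of the kind just considered, so
$$\|Y(r-1/k)\|^2\le(B_2^2+C/k)^k\|X\|^2\longrightarrow0 .$$
By (4), $Y(0)\to0$ and $Y\to0$ in $L^2$, while $Z$ stays bounded. So (11) gives $\langle\Delta_i(r)\eta_kX,\eta_kX\rangle\to0$. Polarization and density give the claim on $\mathcal H_r$, and then on the tensor product $L^2(\mathcal F_r)$.

(iii) The signs in $\bigcup_{t<T}\mathcal H_t$ span a dense subspace of $\mathcal H_T$. By uniform boundedness, $\Delta_i(r)\Pi_rX\to0$ for every $X\in\mathcal H_T$. In particular $\Delta_i(r)e^{\lambda W(r)}\to0$ for every real $\lambda$.

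The free solution with terminal value $e^{\lambda W(r)}$ is $Y(s)=e^{\lambda W(s)}y(s)$, $Z=\lambda Y$, where
$$-dy=(A_1+B_1\lambda+\lambda^2/2)\,y\,ds+(A_2+B_2\lambda)\,y\,\hat dB,\qquad y(r)=1 .$$
By (5), $\|Y(s)\|^2=e^{2\lambda^2r+\vartheta(s-r)}$ with $\vartheta=(1-B_2^2)\lambda^2-2\nu\lambda-\mu$. Substituting in (11) and letting $r\uparrow T$ gives
$$g_i-\kappa_i+(q_i+\mu\kappa_i+2\nu\kappa_i\lambda)\int_0^Te^{\vartheta s}ds=0\qquad\text{for all }\lambda .$$
The integral tends to infinity with $\lambda$. Hence $\nu\kappa_i=q_i+\mu\kappa_i=0$, and then $g_i=\kappa_i$. $\Box$

### 3.2 The lower bound

The next lemma is a property of all filters and does not involve the game.

**Lemma 3.2** *Fix a filter, times $0<r<t\le T$, and $\delta>0$. There exist a deterministic unit vector $e\in L^2(r,t)$ and an admissible control $w$ vanishing on $[0,r]$ such that, with $\zeta=\int_r^te\,dW$,*
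$$\Big\|\tfrac12\big(\hat u^{\eta\zeta}-\hat u^{-\eta\zeta}\big)-\eta w\Big\|\le\delta\qquad\text{for every sign }\eta\in\mathcal H_r .$$

*Proof:* Take orthonormal $e_1,\dots,e_m\in L^2(r,t)$, with $m$ to be chosen. For $x$ in the unit sphere $\mathbb S^{m-1}$, put $\zeta_x=\sum_jx_j\int e_j\,dW$. For a pair on $[r,T]$, define the conditional residual
$$\varrho_x(\Theta,Q)=\mathbb E\Big[\int_r^T\big(|\Theta_1-F|^2+|\Theta_2-\Sigma|^2\big)ds+|\Phi_T(\Theta(T),\zeta_x)|^2\,\Big|\,\mathcal E_r\Big]^{1/2}.$$
For $\theta\in L^2(\mathcal E_r;\mathbb R^N)$, let $D(\theta,x)$ be the essential infimum of $\varrho_x$ over pairs with $\Theta(r)=\theta$. Such pairs can be pasted along events of $\mathcal E_r$. The infimum is therefore the limit of a decreasing sequence of conditional residuals.

We may add $\theta'-\theta$ to any such $\Theta$, and we have $\Pi_r|\zeta_x-\zeta_{x'}|^2=|x-x'|^2$. So (F1) gives
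$$|D(\theta,x)-D(\theta',x')|\le L'\big(|\theta-\theta'|+|x-x'|\big)\quad\text{a.s.},\tag{12}$$
where $L'$ depends only on $L$ and $T$.

Put $\theta_x=\Theta^{\zeta_x}(r)$, so that $D(\theta_x,x)=0$. Applying (F2) to the solution for $\xi=0$ gives $\|\theta_x\|\le\|\Theta^0(r)\|+L^2$. Hence there is a ball $\mathcal B\subset\mathbb R^N$, independent of $m$ and $x$, with $P(\theta_x\notin\mathcal B)\le\delta^2$. Let $\Lambda$ be a finite $\delta$-net of $\mathcal B$. By (12),
$$D(\theta_x,-x)\le2L'\mathbf 1_{\{\theta_x\notin\mathcal B\}}+2L'\delta+\max_{\lambda\in\Lambda}|D(\lambda,-x)-D(\lambda,x)| .\tag{13}$$

For each $\lambda\in\Lambda$, choose a version of $D(\lambda,\cdot)$ that is $L'$-Lipschitz. The Poincaré inequality on the sphere states that an $a$-Lipschitz function of mean zero has mean square at most $a^2/(m-1)$. The function $x\mapsto D(\lambda,-x)-D(\lambda,x)$ is odd, so it has mean zero. With $dx$ the uniform probability measure, we obtain
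$$\int_{\mathbb S^{m-1}}\mathbb E\max_{\lambda\in\Lambda}|D(\lambda,-x)-D(\lambda,x)|^2\,dx\le\frac{4L'^2|\Lambda|}{m-1}.$$

Choose $m$ with $4|\Lambda|\le(m-1)\delta^2$. By (13), some $x$ satisfies $\|D(\theta_x,-x)\|\le5L'\delta$. Fix this $x$, and put $e=\sum_jx_je_j$ and $\zeta=\zeta_x$. There is a pair $(\Theta',Q')$ on $[r,T]$ with
$$\Theta'(r)=\Theta^\zeta(r),\qquad\|\varrho_{-x}(\Theta',Q')\|\le6L'\delta .$$

Given a sign $\eta\in\mathcal H_r$, take $(\Theta',Q')$ on $\{\eta=-1\}\times(r,T]$ and $(\Theta^\zeta,Q^\zeta)$ elsewhere. This is a pair on $[0,T]$, and its residual for the terminal value $\eta\zeta$ is at most $6L'\delta$. By (F1) and (F2), its output is within $C\delta$ of $\hat u^{\eta\zeta}$, where $C$ depends only on $L$ and $T$.

Half the difference between the outputs of the pairs built for $\eta$ and for $-\eta$ is exactly $\eta w$, where
$$w=\tfrac12\big(H(\cdot,\Theta^\zeta,Q^\zeta)-H(\cdot,\Theta',Q')\big)\mathbf 1_{(r,T]} .$$
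Starting with $\delta/C$ in place of $\delta$ finishes the proof. $\Box$

Every terminal value $\pm\eta\zeta$ in this lemma is standard normal.

**Theorem 3.2 (Dimension-free lower bound)** *Let (H1) and (H2) hold. Suppose that $B_2\ne0$ and that some active player does not satisfy (3). Then there is $\gamma_0>0$, depending only on the game, such that every filter satisfies*
$$\|\hat u^\xi-U\xi\|\ge\gamma_0$$
*for some standard normal $\xi\in\mathcal H_T$.*

*Proof:* Assume that no such $\gamma_0$ exists. We show that every active player satisfies (3). Below, $O(\cdot)$ refers to $L^2$ norms, with constants depending only on the game.

Let $\tau>0$ be small, and put $r=T-\tau$ and $t=T-\tau/2$. Take a filter with error at most $\tau$ on all standard normal terminal values, and apply Lemma 3.2 with $\delta=\tau$. Since $U$ is linear, $\|U(\eta\zeta)-\eta w\|\le2\tau$. Hence
$$w=O(1),\qquad G(\eta\zeta,\eta w)=O(\tau)\quad\text{for all signs }\eta\in\mathcal H_r.\tag{14}$$
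Let $(Y,Z)$ be the state for $(\zeta,w)$. Extend $e$ by zero, and put
$$\bar\zeta=\int_r^te\,dB,\qquad X=\Pi_r\big[Y(r)\bar\zeta\big],\qquad\bar w_j=\Pi_r\int_r^te\,w_j\,ds .$$

*Step 1: the state equation.* By (4),
$$Y(r)=\zeta+\int_r^T(B_2Z+\sigma\cdot w)\,\hat dB-\int_r^TZ\,dW+O(\sqrt\tau).$$
The backward integral is centred given $W$, and the forward integral is centred given $\mathcal E_r$ and $B$. Moreover, multiplication by $\zeta$ or $\bar\zeta$ followed by $\Pi_r$ is a contraction of $L^2$. Using $\zeta$, we get $\Pi_r\int eZ\,ds=1+O(\sqrt\tau)$. Using $\bar\zeta$, we then get
$$X=B_2+\sigma\cdot\bar w+O(\sqrt\tau).\tag{15}$$

*Step 2: a deviation of an active player.* Let player $i$ be active, and let $\varphi\in\mathcal H_r$ with $\|\varphi\|\le1$. Define
$$f=\frac{\varphi e}{\sigma_i}\ \ \text{ if }\sigma_i\ne0,\qquad\qquad f=\frac{2\varphi\zeta}{\tau b_iB_2}\mathbf 1_{[t,T]}\ \ \text{ if }\sigma_i=0 .$$
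Then $f$ is admissible and $f=O(\tau^{-1/2})$. Let $(Y',Z')$ be the corresponding variation in (6). We compare it on $[r,T]$ with an explicit process. In the first case this process is $\big(\varphi\int_s^Te\,dB,\,0\big)$. In the second case it is
$$\Big(\frac{2(T-s)}{\tau B_2}\varphi\zeta,\ 0\Big)\ \text{ on }[t,T],\qquad\Big(\frac\varphi{B_2}\int_r^se\,dW+\varphi\int_s^te\,dB,\ \frac{\varphi e(s)}{B_2}\Big)\ \text{ on }[r,t].$$
Each of them solves the equation of $(Y',Z')$ up to an error $O(1)$ in the drift and an error $O(\sqrt\tau)$ in the coefficient of $\hat dB$. By (4),
$$Y'(r)=\varphi\bar\zeta+O(\sqrt\tau),\qquad\text{and}\qquad Z'\mathbf 1_{[r,T]}=O(\sqrt\tau)\ \text{ if }\sigma_i\ne0.\tag{16}$$

*Step 3: comparison of signs.* Let $\eta\in\mathcal H_r$ be a sign. By the factor rule, on $[r,T]$ the state for $(\eta\zeta,\eta w)$ is $\eta(Y,Z)$, and the variation for $\eta f$ is $\eta(Y',Z')$. On $[0,r]$ both are free. Thus (6) reads
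$$\langle G_i(\eta\zeta,\eta w),\eta f\rangle=\langle K_i(r)\eta Y(r),\eta Y'(r)\rangle+\mathbb E\int_r^T(q_iYY'+n_iZZ'+w_if)\,ds.\tag{17}$$
By (14), the left side is $O(\sqrt\tau)$ uniformly in $\eta$. The last term does not depend on $\eta$. Subtract the same identity for the signs $\eta_k$ of Lemma 3.1(ii), and let $k\to\infty$. This gives
$$\langle\Delta_i(r)\eta Y(r),\eta Y'(r)\rangle=O(\sqrt\tau).$$
The operator $\Delta_i(r)$ acts only on the factor $\mathcal H_r$. So (16) turns the last relation into $\langle\Delta_i(r)\eta X,\eta\varphi\rangle=O(\sqrt\tau)$. Taking the supremum over $\varphi$, we obtain
$$\Delta_i(r)(\eta X)=O(\sqrt\tau)\quad\text{for every active player }i\text{ and every sign }\eta\in\mathcal H_r.\tag{18}$$

*Step 4: identification of $X$.* Suppose $\sigma_j\ne0$. Then (17) with $\eta=1$, together with (16), gives $K_j(r)X+\bar w_j/\sigma_j=O(\sqrt\tau)$. By (18), $\bar w_j=-\sigma_j\kappa_jX+O(\sqrt\tau)$. Substituting in (15),
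$$X=\frac{B_2}{1+\sum_j\sigma_j^2\kappa_j}+O(\sqrt\tau).$$
The constant on the right is nonzero. So (18) yields $\Delta_i(r)\eta=O(\sqrt\tau)$, uniformly over signs. Letting $\tau\to0$, Lemma 3.1(iii) shows that every active player satisfies (3), a contradiction. $\Box$

**Remark 3.1** The theorem also excludes approximate equilibria. By moving from $v_i$ to $v_i-G_i/\|\mathcal N\|$, player $i$ gains at least $\|G_i\|^2/(2\|\mathcal N\|)$. For the terminal value in the theorem, one of the players can therefore gain at least $\gamma_0^2/(4\|\mathcal N\|\,\|\mathcal N^{-1}\|^2)$ by deviating from the filter's output.

### 3.3 The remaining cases

**Theorem 3.3 (Construction of filters)** *Let (H1) and (H2) hold.*

*(i) If every active player satisfies (3), there is a linear filter of dimension at most $3$ with $\hat u^\xi=U\xi$ for all $\xi$.*

*(ii) If $B_2=0$, then for every $\varepsilon\in(0,1)$ there is a linear filter of dimension $O(\varepsilon^{-2})$ with $\|\hat u^\xi-U\xi\|\le\varepsilon\|\xi\|$ for all $\xi$.*

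*Both filters have deterministic coefficients.*

*Proof:* (i) For an inactive player, $p_i$ and $k_i$ do not affect the other unknowns or the output, so we discard them. For an active player, $M_i(t)$ is a constant scalar by Lemma 3.1(i). Thus (8)–(9) has the form (7), and (F2) follows from Theorem 3.1.

(ii) Since $B_2=0$, the process $\rho$ is a linear combination of $\tilde Y,p_1,p_2$. Put $\ell=T/m$ and $s_j=j\ell$. We first discretize $M_i$, and then realize the discretized operator by finitely many equations.

Let $s\in[s_j,s_{j+1})$ and $X\in\mathcal H_s$. By (4), the free solution on $[s_j,s]$ with terminal value $X$ is within $C\sqrt\ell\|X\|$ of the martingale $\Pi_tX$ and its integrand. Comparing quadratic forms, we find that on $\mathcal H_s$
$$\big\|K_i(s)-K_i(s_j)\Pi_{s_j}-n_i(1-\Pi_{s_j})\big\|\le C\sqrt\ell .$$
The inverse in the definition of $M_i$ has norm at most one. Hence, with $c_i=n_i/(1+\sigma_1^2n_1+\sigma_2^2n_2)$,
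$$\big\|M_i(s)-M_i(s_j)\Pi_{s_j}-c_i(1-\Pi_{s_j})\big\|\le C\sqrt\ell .$$
Also, $\|\Pi_{s_j}\rho(s)-\rho(s_j)\|$ is at most $\sqrt\ell$ times the norm of the drift of $\rho$.

Replace $k_i$ in (8)–(9) by
$$k_i^\ell(s)=M_i(s_j)\rho(s_j)+c_i\big(\rho(s)-\rho(s_j)\big),\qquad s\in[s_j,s_{j+1}).\tag{19}$$
Consider the linear map sending a pair to its defects in the drifts, diffusions and boundary conditions of (8) with $\xi=0$. It is an isomorphism by Theorem 3.1. The replacement changes this map, and the output map, by $O(\sqrt\ell)$ in operator norm. So for small $\ell$ the modified system is uniquely solvable and stable, and its output is within $C\sqrt\ell\|\xi\|$ of $U\xi$.

Next, since $B_2=0$, the free solution with terminal value $X\in\mathcal H_s$ is $y(t)(V(t),V'(t))$, where
$$-dV=B_1V'dt-V'dW,\quad V(s)=X,\qquad\quad-dy=A_1y\,dt+A_2y\,\hat dB,\quad y(s)=1.\tag{20}$$
Here $\mathbb Ey(t)^2=e^{\mu(s-t)}$. Let
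$$d\pi_i=(\mu\pi_i+q_iV)\,dt+(B_1\pi_i+n_iV')\,dW,\qquad\pi_i(0)=g_iV(0).\tag{21}$$
Apply Itô's formula to $e^{\mu(s-t)}\pi_i\bar V$, where $\bar V$ solves the first equation of (20) with an arbitrary terminal value. This shows that $\pi_i(s)=K_i(s)X$.

For each $j=0,\dots,m-1$, we now add four scalar states to (8):

- $S_j$ starts at $\rho(0)$. It has the drift and diffusion that (8) prescribes for $\rho$ until time $s_j$, and is constant afterwards.
- $\pi_{j1}$ and $\pi_{j2}$ follow (21), driven by $(V_j,V_j')$, until time $s_j$, and are constant afterwards.
- $V_j$ solves $-dV_j=B_1V_j'dt-V_j'dW$ on $[0,T]$, with $V_j(T)=S_j(T)-\sum_i\sigma_i^2\pi_{ji}(T)$.

On $[s_j,s_{j+1})$ put $k_i=\pi_{ji}+c_i(\rho-S_j)$. The enlarged system has the form (7) and dimension $3+4m$. The solution of the modified system extends to a solution of it, by taking
$$V_j(s_j)=\Big(1+\sum_i\sigma_i^2K_i(s_j)\Big)^{-1}\rho(s_j).\tag{22}$$

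It remains to check (F2); the constants may now depend on $m$. Let a pair have residual $R$. The standard estimates for decoupled linear equations give, for $t\ge s_j$,
$$S_j(t)=\rho(s_j)+O(R),\qquad\pi_{ji}(t)=K_i(s_j)V_j(s_j)+O(R).$$
So $V_j(T)$ is within $O(R)$ of the $\mathcal E_{s_j}$-measurable variable $\rho(s_j)-\sum_i\sigma_i^2K_i(s_j)V_j(s_j)$. The same is then true of $V_j(s_j)$. Hence (22) holds up to $O(R)$, and $k_i=k_i^\ell+O(R)$.

Thus $((\tilde Y,p_1,p_2),\tilde Z)$ has residual $O(R)$ in the modified system, and is within $O(R)$ of its solution. By (22) and the same standard estimates, so are the added components. Taking $m$ of order $\varepsilon^{-2}$ completes the proof. $\Box$

Theorems 3.2 and 3.3 together solve Problem (FA).

**Corollary 3.1 (Criterion for approximation by filters)** *Under (H1) and (H2), $\gamma=0$ if and only if $B_2=0$ or every active player satisfies (3).*

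## 4 Two examples of nonzero-sum games

The first example gives the exact value of $\gamma$. The second shows that $\varepsilon$ cannot be replaced by zero in Theorem 3.3(ii). Both games are well posed for every $T$, by Remark 2.1.

**Example 4.1** Let $0<|B_2|<1$ and
$$-dY=(B_2Z+v_1+v_2)\,\hat dB-Z\,dW,\qquad J_i=-\frac12\mathbb E\Big[\frac12Y(0)^2+\int_0^Tv_i^2\,dt\Big].$$
*For every $T>0$,*
$$\gamma=\frac{\sqrt2}{8}|B_2|=\frac12\|U\|,$$
*and a filter of dimension one attains this value.*

**Solution:** We proceed in three steps.

*(i) The equilibrium point.* Let $f$ be bounded and deterministic. The free solution on $[0,s]$ with terminal value $\exp(\int_0^sf\,dW-\frac12\int_0^sf^2)$ is
$$Y(t)=\exp\Big(\int_0^tf\,dW-\frac12\int_0^tf^2+B_2\int_t^sf\,dB-\frac{B_2^2}2\int_t^sf^2\Big),\qquad Z=fY .$$
For two such functions, $\mathbb E[Y(0)Y'(0)]=\exp(B_2^2\int_0^sff')$. Hence $K_i(s)=\frac12\Gamma$, where $\Gamma$ multiplies the $k$-th Wiener chaos by $B_2^{2k}$. Write $\xi=\mathbb E\xi+\int_0^Tz\,dW$. Then $\tilde Z=z$, and Theorem 3.1 gives
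$$u_1(t)=u_2(t)=-\frac{B_2}2\,\Gamma(1+\Gamma)^{-1}z(t).\tag{23}$$
The eigenvalues of $\Gamma(1+\Gamma)^{-1}$ lie in $(0,\frac12]$, and the value $\frac12$ is taken on constants. So $\|U\|=\sqrt2|B_2|/4$.

*(ii) An upper bound.* Take the filter
$$d\Theta=Q\,dW,\qquad\Theta(T)=\xi,\qquad\hat u_1=\hat u_2=-\frac{B_2}{8}Q .$$
Here $Q=z$. Since $\|\Gamma(1+\Gamma)^{-1}-\frac14\|\le\frac14$, its error is at most $\sqrt2|B_2|/8$.

*(iii) No filter does better.* Let a filter have error $\varepsilon$. Lemma 3.2 gives $\|U(\eta\zeta)-\eta w\|\le\varepsilon+\delta$ for all signs $\eta\in\mathcal H_r$. Since $\|\eta w\|=\|w\|$,
$$\|U\zeta\|\le\|U(\eta\zeta)\|+2\varepsilon+2\delta .$$
For $\xi=\eta\zeta$ we have $z=\eta e$. By (23), $\|U\zeta\|=\sqrt2|B_2|/4$.

Let $\eta$ be the product of the signs of $k$ disjoint increments of $W$ before time $r$. It has no component in the chaoses of order below $k$, so $\|U(\eta\zeta)\|\le|B_2|^{2k+1}$. Letting $k\to\infty$ and then $\delta\to0$ gives $\varepsilon\ge\sqrt2|B_2|/8$. $\Box$

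**Example 4.2** Let
$$-dY=\big(\tfrac12Y+v_1+v_2\big)dt+(v_1+v_2)\,\hat dB-Z\,dW,\qquad J_i=-\frac12\mathbb E\int_0^T\big(\tfrac12Z^2+v_i^2\big)dt .$$
*For every $T>0$ we have $\gamma=0$, but no filter has error zero.*

**Solution:** Theorem 3.3(ii) gives $\gamma=0$. Suppose that a filter of dimension $N$ has error zero. Put $r=T/2$ and $m=N+2$.

*(i) A family of equilibrium points.* For $X=\mathbb EX+\int_0^sx\,dW$, equations (20)–(21) give $K_i(s)X=\frac12\int_0^se^{s-t}x(t)\,dW(t)$. By (8), $p_i(s)=\frac12\int_0^se^{(s-t)/2}\tilde Z(t)\,dW(t)$. Hence (9) becomes
$$u_i(s)=-\big(1+2K_i(s)\big)^{-1}p_i(s)=-\frac14\int_0^s\frac{\tilde Z(t)}{\cosh((s-t)/2)}\,dW(t).\tag{24}$$

Choose distinct $r_1,\dots,r_m\in(0,r)$ and a small $\ell>0$. For $x\in\mathbb R^m$, take $\tilde Z=\ell^{-1/2}\sum_jx_j\mathbf 1_{[r_j,r_j+\ell]}$ and define $u^x$ by (24). Solve the first line of (8) forward from $\tilde Y(0)=0$, and put $\xi^x=\tilde Y(T)$. Then $\xi^x\in\mathcal H_r$ is linear in $x$, and $u^x=U\xi^x$. We restrict $x$ to a ball about the origin on which $\|\xi^x\|\le1$.

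On $[r,T]$ we have $u_1^x=\sum_jx_j\phi_j$, where the $\phi_j$ are $\mathcal E_r$-measurable random elements of $L^2(r,T)$. As $\ell\to0$, they converge jointly in law to nondegenerate Gaussian multiples of the functions $1/\cosh((s-r_j)/2)$. These functions are linearly independent, because their complex poles are distinct. So we can fix $\ell$, a constant $c>0$ and an event $\Omega_0$ of positive probability such that
$$\int_r^T|u^x-u^{x'}|^2ds\ge c|x-x'|^2\quad\text{on }\Omega_0.\tag{25}$$

*(ii) The filter must separate this family at time $r$.* Write $(\Theta^x,Q^x)$ for the solution with terminal value $\xi^x$, and put $\Xi^x=(\Theta^x(r),\xi^x)\in\mathbb R^{N+1}$. For $A\in\mathcal E_r$, replace $(\Theta^x,Q^x)$ on $A\times(r,T]$ by
$$\big(\Theta^{x'}+\Theta^x(r)-\Theta^{x'}(r),\ Q^{x'}\big).$$
The resulting pair has residual at most $C\|\mathbf 1_A(\Xi^x-\Xi^{x'})\|$ for $\xi^x$. By (F1), (F2) and the exactness of the filter,
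$$\mathbb E\Big[\mathbf 1_A\int_r^T|u^x-u^{x'}|^2ds\Big]\le C\,\mathbb E\big[\mathbf 1_A|\Xi^x-\Xi^{x'}|^2\big].$$
Both random variables are $\mathcal E_r$-measurable, and $A$ is arbitrary. With (25), this gives $|\Xi^x-\Xi^{x'}|\ge c'|x-x'|$ almost surely on $\Omega_0$, for some $c'>0$.

*(iii) Counting.* For small $\delta$, take a $\delta$-separated set of at least $c''\delta^{-m}$ points $x$ in the ball. By (F2), $\mathbb E|\Xi^x|^2$ is bounded. By Markov's inequality, there is $\omega\in\Omega_0$ at which the points $\Xi^x(\omega)$ are $c'\delta$-separated and at least half of them lie in a ball of radius independent of $\delta$. Comparing volumes in $\mathbb R^{N+1}$ gives $\delta^{-m}\le C\delta^{-N-1}$. This fails for small $\delta$, since $m=N+2$. $\Box$

## 5 Conclusion

We have found the limit of the filtering method of Hui and Xiao for their Problem (LQNZB), when the game is well posed and the players observe only $W$. If the backward noise does not involve $Z$, finite-dimensional filters reach any accuracy, although an exact filter may not exist. If it involves $Z$, however weakly, there are only two possibilities. Either (3) holds for every active player and three equations suffice, or all stable Lipschitz filters stay a fixed distance from the equilibrium map. In Example 4.1, no increase in dimension, nonlinearity or randomness of the coefficients improves on a single linear equation.

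Games of BDSDEs are a special case of the initial coupled forward-backward games of [7]. The lower bound therefore also excludes a filtering formula of this kind for that class as a whole. The criterion itself is proved only for the scalar game (1)–(2) with constant coefficients. It concerns one filter serving all terminal values, and says nothing about a scheme designed for a single $\xi$. We do not claim that the dimension $O(\varepsilon^{-2})$ in Theorem 3.3 is optimal.
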